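# Variational Inference of overparameterized Bayesian Neural Networks is harder than exact inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Inference (VI) is used for Bayesian Neural Networks (BNN) because it is believed to be cheaper than sampling the posterior. We prove that overparameterization can reverse this order. We consider two-layer tanh networks whose width and output scale exceed a polynomial in the sample size $p$ and in the inverse of the smallest eigenvalue of the prior kernel. Their tempered posterior can be sampled in polynomial time, whatever the labels. In the same regime, it is NP-hard to tell whether the optimal variational posterior fits the labels or ignores them. It is also NP-hard to approximate its Kullback-Leibler (KL) divergence to the posterior within any constant factor. This holds for mean-field Gaussians, for Gaussians with any covariance, and for arbitrary laws with independent layers. Under a standard pseudorandomness assumption, the factor becomes $p^{1/2-\varepsilon}$, with inputs of unit norm. Finally, we show unconditionally that the infinite-width limit of Bayes by Backprop can miss the optimum from every fully supported initialization.

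## 1 Introduction

The posterior of a BNN is usually approached either by Monte Carlo sampling or by VI, which maximizes the Evidence Lower Bound (ELBO) over a family of simple distributions (Blundell et al., 2015). VI introduces a bias, and this bias is accepted in exchange for a lower computational cost.

Huix et al. (2022) studied VI for two-layer networks with $N$ neurons and $p$ observations. They showed that the two terms of the ELBO stay balanced for large $N$ when the KL term is weighted by $\tau p/N$. The objective then converges to a functional of the distribution of the variational parameters, which is concave for a convex loss. Descours et al. (2023) derived the corresponding limit of Bayes by Backprop. For non-Bayesian networks, limits of this kind are the basis of global convergence theorems (Chizat and Bach, 2018; Mei et al., 2018). It is therefore natural to ask whether overparameterization makes the tempered ELBO easy to maximize, or at least easier than sampling the posterior that it approximates.

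We answer both questions in the negative. Our main contribution is a separation between exact and variational inference for the same network, prior, data and temperature. We give a polynomial-time sampler for the exact posterior of sufficiently overparameterized networks. We then show that drawing even one sample from a nearly optimal variational posterior of such networks is NP-hard. To our knowledge, no such separation was known for BNN. Our second contribution concerns the limiting gradient flow, to which complexity theory does not apply because its width and running time are infinite. We show that it can fail as well.

The separation comes from the KL cost of moving the predictive mean. The exact posterior correlates each output weight slightly with its hidden weights. The resulting cost is essentially quadratic, as in kernel regression. A variational law with independent layers cannot do this, and a Gaussian law can do it only for linear functions. Such laws pay a cost that is linear in the amplitude of the function, and minimizing it requires finding a few very good neurons.

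Section 2 sets up the model and discusses earlier work. Section 3 contains the separation, and Section 4 treats the gradient flow. The longer proofs are in the appendix.

**Notations.** We write $u\cdot v$ and $|u|$ for the Euclidean product and norm. For $u,v\in\mathbb R^p$ we also use the empirical versions $\langle u,v\rangle=u\cdot v/p$ and $\|u\|^2=\langle u,u\rangle$. Functions of the input are identified with their vectors of values on the data. For matrices, $\|\cdot\|_{\rm op}$ is the operator norm, $\succeq$ is the semidefinite order and $\circ$ is the entrywise product. The standard Gaussian law on $\mathbb R^d$ is $\gamma$, and $Z$ is a standard Gaussian variable. To approximate a positive number $x$ within a factor $\alpha$ is to output a number in $[x,\alpha x]$.

## 2 Tempered posterior and variational objective for BNN

Let $(x_i,y_i)_{i=1}^p$ be a dataset in $\mathbb R^d\times[-1,1]$ and let $h=\tanh$. The network with weights $\bar w=(a_j,b_j)_{j=1}^N\in(\mathbb R^{1+d})^N$ is
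$$
f_{\bar w}(x)=\frac\kappa N\sum_{j=1}^N a_j\,h(b_j\cdot x).
$$
The prior is $P_0=(P_0^1)^{\otimes N}$, where $P_0^1$ is the standard Gaussian law on $\mathbb R^{1+d}$. This is the model of Huix et al. (2022) with prior standard deviation $\kappa\ge1$ on the output weights. Taking $\kappa$ proportional to $\sqrt N$ gives the scaling of Neal (1996).

We use the square loss and the cooling parameter $\eta=\tau p/N$. For a law $q$ of the weights, the tempered ELBO equals $-pJ(q)$ up to an additive constant, where
$$
J(q)=\tfrac12\,\mathbb E_q\|y-f_{\bar w}\|^2+\frac\tau N\,\mathrm{KL}(q\,|\,P_0).
$$
The tempered posterior is $P_\tau\propto\exp(-|y-f_{\bar w}|^2/(2\eta))\,P_0$. It is also the ordinary posterior for Gaussian noise of variance $\eta$. For every $q$,
$$
\mathrm{KL}(q\,|\,P_\tau)=\frac N\tau\,\big(J(q)-J(P_\tau)\big).\tag{1}
$$
VI minimizes $J$ over a family $\mathscr F$, on which we make the following assumption.

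**A1.** (i) $\mathscr F$ contains all Gaussian laws with positive diagonal covariance. (ii) For every $q\in\mathscr F$ and every $j$, either $(a_j,b_j)$ is Gaussian under $q$, or $a_j$ and $b_j$ are independent under $q$.

This covers mean-field, low-rank-plus-diagonal and full-covariance Gaussians. It also covers the family of all laws with independent layers. Some restriction such as (ii) is needed for a separation, since otherwise $\mathscr F$ could contain $P_\tau$.

Earlier work on wide variational BNN describes the optimum, but not the cost of finding it. Coker et al. (2022) and Huix et al. (2022) prove that it collapses to the prior without cooling. Zhang and Randrianarisoa (2026) study cooling schedules for linear networks. Polynomial guarantees for Gaussian VI, such as those of Lambert et al. (2022), assume a log-concave target.

Width is known to help exact sampling in Neal's scaling (Hron et al., 2022; Tiwary et al., 2026). Sampling can also be faster than finding the mode of a density (Ma et al., 2019). On the hardness side, Bach (2017) related the training of infinitely wide networks to agnostic learning of halfspaces, and Daniely and Vardi (2021) derived hardness of learning from local pseudorandom generators. We use both ideas. They do not give a separation by themselves: the hardness must survive the KL penalty and the choice of $\mathscr F$, and it must not extend to $P_\tau$.

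Throughout, we write
$$
g(b)=\big(h(b\cdot x_i)\big)_{i=1}^p,\qquad K=\mathbb E_\gamma[gg^\top],\qquad G(b)=\langle y,g(b)\rangle .
$$
Since $h$ is odd, $\mathbb E_\gamma G=0$. Our first result shows that the exact posterior fits any labels at a cost of order $\tau/\kappa^2$.

**Proposition 1.** *If $K\succeq\Lambda I$ with $\Lambda>0$, then*
$$
J(P_\tau)\le\frac{\tau p}{2\Lambda\kappa^2}+\frac{\kappa^2+p/\Lambda}{2N}.
$$

*Proof.* Let $v=K^{-1}y/\kappa$, so that $v\cdot Kv\le p/(\Lambda\kappa^2)$. Let $q$ have independent neurons with $b_j\sim\gamma$ and $a_j\mid b_j\sim\mathcal N(v\cdot g(b_j),1)$. Then $\mathbb E_qf_{\bar w}=y$ and $\mathrm{KL}(q|P_0)=N\,v\cdot Kv/2$. The variance of each $f_{\bar w}(x_i)$ is at most $\kappa^2(1+v\cdot Kv)/N$. We conclude with $J(P_\tau)\le J(q)$. ∎

## 3 Separating exact and variational inference

We begin with exact inference. Running times count operations on real numbers, including Gaussian and uniform draws and evaluations of elementary functions.

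**Theorem 2.** *There are an absolute constant $C_1$ and a randomized algorithm with the following property. Suppose that it is given a dataset, $\Lambda\in(0,1]$ with $K\succeq\Lambda I$, $\tau>0$ and $\varepsilon\in(0,1)$, and that*
$$
\kappa\ge16\,(p/\Lambda)^{3/2},\qquad N\ge C_1\,p^5\Lambda^{-2}\log\frac{2+\kappa^2/\tau}{\varepsilon}.
$$
*Then it outputs weights whose law is within total variation $\varepsilon$ of $P_\tau$, in time polynomial in $N$ and $d$.*

The proof is in Appendix B. The temperature enters only through a logarithm. The theorem allows $N\to\infty$ with $\kappa$ and $\tau$ fixed, which is the limit of Huix et al. (2022).

We turn to VI, where the cost of fitting is of order $\tau/\kappa$. The next two lemmas bound it from below and from above. The lower bound depends on the tails of $G$ under the prior, whereas Proposition 1 involves only second moments. For independent layers, it extends an argument of Coker et al. (2022).

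**Lemma 3.** *There is an absolute constant $C_0$ such that the following holds. Suppose that*
$$
\mathbb E_\gamma[b\,G(b)]=0,\qquad \mathbb E_\gamma\exp(G^2/\sigma^2)\le2.\tag{2}
$$
*If the law $\pi$ of $(a,b)$ is Gaussian, or makes $a$ and $b$ independent, then*
$$
|\mathbb E_\pi[a\,G(b)]|\le C_0\,\sigma\,\mathrm{KL}(\pi\,|\,P_0^1).\tag{3}
$$
*Assume moreover **A1**, $\|y\|=1$, $\lambda\ge C_0\sigma$ and $\tau=\rho\kappa\lambda$ with $\rho\in(0,1]$. Then*
$$
J(q)\ge\frac\rho2+\frac12\,\mathbb E_q\|f_{\bar w}-(1-\rho)y\|^2\qquad\text{for all }q\in\mathscr F.\tag{4}
$$

*Proof.* Let $\Delta=\mathrm{KL}(\pi|P_0^1)$, which we may assume finite. The Donsker–Varadhan inequality gives $\mathbb E_\pi G^2\le\sigma^2(\Delta+1)$ and $\mathbb E_\pi a^2\le4(\Delta+1)$. By Cauchy–Schwarz, $|\mathbb E_\pi[aG]|\le2\sigma(\Delta+1)$. It therefore suffices to prove (3) when $\Delta$ is below a small absolute constant.

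Suppose first that $a$ and $b$ are independent. Let $\ell=\mathrm d\pi/\mathrm dP_0^1$, and let $\mathbb E_0$ denote expectation under $P_0^1$. We have $\mathbb E_0(\sqrt\ell-1)^2\le\Delta$. Hence any $\varphi$ with $\mathbb E_0\varphi=0$ satisfies
$$
|\mathbb E_\pi\varphi|=\big|\mathbb E_0[\varphi(\sqrt\ell+1)(\sqrt\ell-1)]\big|\le\big(2\Delta\,(\mathbb E_\pi\varphi^2+\mathbb E_0\varphi^2)\big)^{1/2}.
$$
Applying this to $\varphi=a$ and $\varphi=G$, and multiplying, gives (3).

Suppose now that $\pi=\mathcal N(\mu,\Sigma)$. Let $e_i$ be the eigenvalues of $\Sigma-I$ and $\mu_i$ the coordinates of $\mu$ in an eigenbasis. For small $\Delta$ we have $|e_i|\le1/2$ and $\sum_i(\mu_i^2+e_i^2)\le8\Delta$. A Gaussian integral gives
$$
\mathbb E_0\ell^2=\prod_i(1-e_i^2)^{-1/2}\exp\frac{\mu_i^2}{1-e_i}=1+S+O(\Delta^2),\qquad S=\sum_i\Big(\mu_i^2+\frac{e_i^2}2+e_i\mu_i^2\Big),
$$
with an absolute implied constant. The projection of $\ell$ on the polynomials of degree at most two has squared norm
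$$
1+|\mu|^2+\tfrac12\operatorname{tr}\big[(\Sigma-I+\mu\mu^\top)^2\big]=1+S+\tfrac12|\mu|^4 .
$$
The remaining part of $\ell$ thus has norm $O(\Delta)$ in $L^2(P_0^1)$. By (2) and $\mathbb E_\gamma G=0$, the function $aG(b)$ is orthogonal to these polynomials and has norm at most $\sigma$. This proves (3).

Since $P_0$ is a product, the divergences of the $N$ marginals of $q$ sum to at most $\mathrm{KL}(q|P_0)$. So (3) gives $(\tau/N)\mathrm{KL}(q|P_0)\ge\rho\,\mathbb E_q\langle y,f_{\bar w}\rangle$. Inequality (4) follows from the identity
$$
\tfrac12\|y-f\|^2+\rho\langle y,f\rangle=\rho-\tfrac12\rho^2+\tfrac12\|f-(1-\rho)y\|^2.\qquad∎
$$

The upper bound leaves most neurons at the prior, as in the pruned solutions observed by Trippe and Turner (2018).

**Lemma 4.** *Suppose that $y=\sum_{l=1}^Mc_l\,\mathbb E_{\pi_l}g$, where the $\pi_l$ are diagonal Gaussian laws on $\mathbb R^d$ with $\mathrm{KL}(\pi_l|\gamma)\le F$, and $F\ge M^2$. Set $A=\sqrt F\sum_l(1+4c_l^2)$. If $N\ge\kappa A$, some diagonal Gaussian $q$ satisfies*
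$$
J(q)\le\frac{\tau A}\kappa+\frac{\kappa(\kappa+A)}{2N}.
$$

*Proof.* Let $n_0=\lfloor N/(\kappa\sqrt F)\rfloor$. Then $n_0\ge N/(2\kappa\sqrt F)$ and $Mn_0\le N$. For each $l$, give $n_0$ neurons the law $\mathcal N(\alpha_l,1)\otimes\pi_l$, where $\alpha_l=c_lN/(\kappa n_0)$. Leave the other neurons at the prior. Then $\mathbb E_qf_{\bar w}=y$ and $\alpha_l^2\le4c_l^2F$. It follows that $\mathrm{KL}(q|P_0)\le NA/\kappa$ and $\sum_j\mathbb E_qa_j^2\le N+NA/\kappa$. The last bound shows that each $f_{\bar w}(x_i)$ has variance at most $\kappa(\kappa+A)/N$. ∎

Our main result says that it is NP-hard to tell which of the two lemmas applies.

**Theorem 5.** *Let $\delta\in(0,1/100]$. There is a polynomial-time algorithm that maps a Boolean formula to a dataset and a rational $\lambda\in[1/p,1]$, with $p$ larger than any prescribed constant and*
$$
y_i\in\{\pm1\},\qquad d\le p,\qquad|x_i|\le p^3,\qquad K\succeq p^{-13}I,
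$$
*such that the following holds. Assume **A1**, and let*
$$
\kappa\ge1,\qquad\rho\in(0,1],\qquad\tau=\rho\kappa\lambda,\qquad N\ge\frac{\kappa(\kappa+p)}{\delta\rho}.\tag{5}
$$

*(a) If the formula is satisfiable, then $\inf_{\mathscr F}J\le\delta\rho$.*

*(b) If it is not, then (4) holds. In particular $\inf_{\mathscr F}J\ge\rho/2$.*

The proof is in Appendix C. One dataset serves for all families, all temperatures up to $\kappa\lambda$ and all sufficiently large widths. Condition (5) includes the standard prior $\kappa=1$, and the limit $N\to\infty$ at fixed $\kappa$ and $\tau$. With $\rho=1$, it also includes Neal's scaling $\kappa=\sqrt{\delta N/2}$, as soon as $\kappa\ge p$.

**Corollary 6.** *In the setting of Theorem 5, let $\kappa\ge p^{22}$. Suppose that $\kappa,\tau,N$ are computable in polynomial time and that $N$ is bounded by a polynomial in $p$.*

*(i) The exact posterior can be sampled in polynomial time within total variation $\exp(-N^{1/4})$, and $\mathbb E_{P_\tau}\|y-f_{\bar w}\|^2\le2\delta\rho$.*

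*(ii) It is NP-hard to approximate $\inf_{q\in\mathscr F}\mathrm{KL}(q|P_\tau)$ within any factor smaller than $1/(2\delta)-1$.*

*(iii) Let $\rho=1$, and let $q\in\mathscr F$ satisfy $J(q)\le\inf_{\mathscr F}J+\delta$. Then $\mathbb E_q\|y-f_{\bar w}\|^2\le4\delta$ if the formula is satisfiable, and $\mathbb E_q\|f_{\bar w}\|^2\le3\delta$ otherwise. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm samples within total variation $1/10$ of such a $q$.*

*Proof.* (i) Take $\Lambda=p^{-13}$. We have $N\ge p^{44}$ and $\kappa^2/\tau\le\kappa p/\rho\le N$. For large $p$, the conditions of Theorem 2 therefore hold with $\varepsilon=\exp(-N^{1/4})$. Proposition 1 and (5) give $J(P_\tau)\le\delta\rho$.

(ii) By (1) and $0\le J(P_\tau)\le\delta\rho$, the infimum is at most $\delta\rho N/\tau$ in case (a). It is at least $(1/2-\delta)\rho N/\tau$ in case (b).

(iii) In case (a), $J(q)\le2\delta$. In case (b), $J(q)\le J(P_0)+\delta\le1/2+3\delta/2$, and we apply (4). Given one sample, declare the formula satisfiable if $\|f_{\bar w}\|>1/2$. By Markov's inequality, the error probability is at most $16\delta+1/10<1/3$. ∎

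The datasets of Theorem 5 have inputs of large norm and a poorly conditioned kernel. Neither feature is needed if we assume that local pseudorandom generators with polynomial stretch exist (Goldreich, 2000). We use this assumption in the form given by Daniely and Vardi (2021).

**A2.** For every integer $r\ge2$ there are $k$ and a predicate $\mathsf P:\{0,1\}^k\to\{\pm1\}$ with the following property. Let $S_1,\dots,S_{n^r}$ be independent uniform ordered $k$-tuples of distinct elements of $\{1,\dots,n\}$, and let $z$ be uniform in $\{0,1\}^n$. No randomized polynomial-time algorithm distinguishes, with advantage above $1/3$ for all large $n$, the list $(S_i,\mathsf P(z_{S_i}))_i$ from the list $(S_i,\upsilon_i)_i$ with independent uniform signs $\upsilon_i$.

**Theorem 7.** *Assume **A1** and **A2**, and let $\varepsilon\in(0,1/2)$. There are $c,C>0$ such that the following holds for datasets with $|x_i|=1$, $y_i\in\{\pm1\}$ and $K\succeq cI$. Let $\kappa=p^2$, $N=p^7$ and $\tau=C\kappa/\sqrt p$. For large $p$, the posterior $P_\tau$ can be sampled in polynomial time within total variation $\exp(-N^{1/4})$. However, no randomized polynomial-time algorithm approximates $\inf_{q\in\mathscr F}\mathrm{KL}(q|P_\tau)$ within a factor $p^{1/2-\varepsilon}$.*

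The proof is in Appendix D. The hard instances are random datasets with a constant number of categorical features.

## 4 Bayes by Backprop at infinite width

Let $q^1_\theta$ be the diagonal Gaussian law of one neuron. The parameter $\theta\in\mathbb R^{2d+2}$ consists of the means $(\mu_a,\mu_b)$ and of numbers $\omega_l$ that define the standard deviations $\log(1+e^{\omega_l})$. Let $\theta_0$ be the parameter of the prior, $\Delta(\theta)=\mathrm{KL}(q^1_\theta|P_0^1)$ and $\psi_\theta=\mathbb E_{q^1_\theta}\,g(b)$. Up to its sign, the limiting functional of Huix et al. (2022) is
$$
J_\infty(\nu)=\tfrac12\|y-m_\nu\|^2+\tau\int\Delta\,\mathrm d\nu,\qquad m_\nu=\kappa\int\mu_a\psi_\theta\,\mathrm d\nu(\theta).
$$
Although $J_\infty$ is convex, the gap of Theorem 5 persists for it. Integrating (3) against $\nu$ gives $J_\infty\ge\rho/2$ in case (b). The empirical measure of the parameters in Lemma 4 gives $\inf J_\infty\le\delta\rho$ in case (a).

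By a gradient flow of $J_\infty$ we mean a curve $\nu_t=(X_t)_\#\nu_0$ such that $t\mapsto m_{\nu_t}$ is continuous, $X_0$ is the identity, and
$$
\dot X_t=-\nabla V_t(X_t),\qquad V_t(\theta)=\tau\Delta(\theta)-\kappa\mu_a\langle y-m_{\nu_t},\psi_\theta\rangle .
$$
Descours et al. (2023) obtain an equation of this form as the limit of Bayes by Backprop, and describe the global convergence of such limits as an open problem. In the theory of Chizat and Bach (2018), a widely spread initialization is what ensures optimality. Here it can rule optimality out. Define
$$
U(\theta)=\mu_a\langle y,\psi_\theta\rangle,\qquad\lambda_c=\sup_{\theta\ne\theta_0}\frac{U(\theta)}{\Delta(\theta)},\qquad v=\mathbb E_\gamma[b\,G(b)].
$$

**Proposition 8.** *Suppose that $\lambda_c>|v|$. Then there is a nonempty open interval of values of $\tau$ for which no gradient flow started from a fully supported $\nu_0$ satisfies $J_\infty(\nu_t)\to\inf J_\infty$.*

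The hypothesis says that some nonlinear neuron is more efficient than all infinitesimal linear ones. It is an open condition on the data. It holds whenever $v=0$ and $G\not\equiv0$, hence for the datasets constructed for Theorems 5 and 7.

*Proof.* Near $\theta_0$ we have $U=\mu_a\,\mu_b\cdot v+O(|\theta-\theta_0|^3)$. Also, $\Delta\ge(\mu_a^2+|\mu_b|^2)/2$, and $\Delta$ has a nondegenerate minimum at $\theta_0$. So $\limsup_{\theta\to\theta_0}U/\Delta\le|v|$. At infinity, $\Delta\to\infty$ and $|U|\le\sqrt{2\Delta}$. Hence $\lambda_c$ is finite and is attained exactly on a compact set $\mathsf Z$ that does not contain $\theta_0$.

Let $\tau_c=\kappa\lambda_c$ and $V=\tau_c\Delta-\kappa U$. This function is smooth, nonnegative and proper, and its zero set is $\mathsf Z\cup\{\theta_0\}$. By Sard's theorem, it has a regular value $c>0$ so small that $\{V\le c\}$ is the union of two disjoint compact neighborhoods, one of $\mathsf Z$ and one of $\theta_0$. Call the first one $\mathsf T$.

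If $|\tau-\tau_c|$ and $\|m_{\nu_t}\|$ are below some $c_1>0$, then $\nabla V\cdot\nabla V_t>0$ on $\partial\mathsf T$. While this holds, no trajectory leaves $\mathsf T$.

Fix $\tau\in(\tau_c,\tau_c+c_1)$. We have
$$
J_\infty(\nu)=\tfrac12\|y\|^2+\tfrac12\|m_\nu\|^2+\int\big(V+(\tau-\tau_c)\Delta\big)\,\mathrm d\nu ,
$$
so the infimum is $\|y\|^2/2$. Suppose that $J_\infty(\nu_t)$ tends to it. Then $m_{\nu_t}\to0$ and $\int\Delta\,\mathrm d\nu_t\to0$. The first limit shows that $\nu_t(\mathsf T)$ is nondecreasing after some time $t_0$. The second shows that $\nu_t(\mathsf T)\to0$. Hence $\nu_{t_0}(\mathsf T)=0$.

On $[0,t_0]$, the field $\nabla V_t$ is smooth in $\theta$ and has at most linear growth. So $X_{t_0}$ is a homeomorphism of $\mathbb R^{2d+2}$, and $\nu_{t_0}$ has full support. This is a contradiction. ∎

## 5 Conclusion

For two-layer tanh networks, overparameterization makes the exact posterior tractable, while its Gaussian and layerwise variational approximations remain NP-hard. Cooling gives the ELBO a meaningful limit, but the convex structure of that limit guarantees neither an efficient algorithm nor the global convergence of Bayes by Backprop.

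The hardness results concern worst-case or pseudorandom labels, and they do not prevent a suboptimal variational solution from predicting well. They hold for every $\kappa\ge1$, but the sampler needs a large $\kappa$, for which each neuron stays close to its prior. We have not optimized the polynomial exponents. Unbounded activations such as ReLU are not covered.

## References

- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Blundell, C., Cornebise, J., Kavukcuoglu, K., and Wierstra, D. (2015). Weight uncertainty in neural networks. *ICML*.
- Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Coker, B., Bruinsma, W. P., Burt, D. R., Pan, W., and Doshi-Velez, F. (2022). Wide mean-field Bayesian neural networks ignore the data. *AISTATS*.
- Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.
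- Descours, A., Huix, T., Guillin, A., Michel, M., Moulines, É., and Nectoux, B. (2023). Law of large numbers for Bayesian two-layer neural network trained with variational inference. *COLT*.
- Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y. (2012). Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*
- Goldreich, O. (2000). Candidate one-way functions based on expander graphs. *ECCC*.
- Hron, J., Novak, R., Pennington, J., and Sohl-Dickstein, J. (2022). Wide Bayesian neural networks have a simple weight posterior: theory and accelerated sampling. *ICML*.
- Huix, T., Majewski, S., Durmus, A., Moulines, E., and Korba, A. (2022). Variational inference of overparameterized Bayesian neural networks: a theoretical and empirical study. arXiv:2207.03859.
- Koehler, F., Lee, H., and Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*.
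- Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
- Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- Ma, Y.-A., Chen, Y., Jin, C., Flammarion, N., and Jordan, M. I. (2019). Sampling can be faster than optimization. *PNAS*.
- Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*.
- Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer.
- Tiwary, N., Jhajharia, M., and Banerjee, A. (2026). Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.
- Trippe, B. and Turner, R. (2018). Overpruning in variational Bayesian neural networks. arXiv:1801.06230.
- Zhang, I. and Randrianarisoa, T. (2026). The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132.

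## A Technical result

**Lemma 9.** *Suppose that all inputs have norm $R$.*

*(i) If $\sum_iy_ix_i=0$, then $\mathbb E_\gamma[b\,G(b)]=0$.*

*(ii) Write the Gram matrix of the inputs as a sum $\sum_lA_l$ of positive semidefinite matrices. Let $\beta_j$ be the $j$-th normalized Hermite coefficient of $t\mapsto h(Rt)$. If $B$ is a sum of some of the terms in the expansion of $(\sum_lA_l)^{\circ j}$, then $K\succeq\beta_j^2R^{-2j}B$.*

*Proof.* Gaussian integration by parts gives $\mathbb E_\gamma[b\,h(b\cdot x_i)]=x_i\,\mathbb Eh'(RZ)$, which proves (i). The Hermite expansion gives $K=\sum_j\beta_j^2R^{-2j}(\sum_lA_l)^{\circ j}$. Every term of the expanded sum is positive semidefinite by Schur's product theorem, which proves (ii). ∎

## B Proof of Theorem 2

We integrate out the output layer, as Hron et al. (2022) do. We then use rejection sampling from a self-consistent tilt of the prior, an idea used for Ising models by Koehler et al. (2022).

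### B.1 The law of the hidden weights

Given $B=(b_j)_{j\le N}$, the output weights have an explicit Gaussian law under $P_\tau$. It therefore suffices to sample $B$. Set
$$
u=y/\kappa,\qquad\vartheta=\tau p/\kappa^2,\qquad K_B=\frac1N\sum_jg(b_j)g(b_j)^\top,\qquad M=K_B+\vartheta I.
$$
The marginal likelihood of $B$ is the density of $\mathcal N(0,\kappa^2M/N)$ at $y$. So the posterior density of $B$ with respect to $\gamma^{\otimes N}$ is proportional to $(\det M)^{-1/2}\exp(-\frac N2u\cdot M^{-1}u)$.

For $v\in\mathbb R^p$, let $\pi_v\propto\exp((v\cdot g)^2/2)\,\gamma$, $K_v=\mathbb E_{\pi_v}[gg^\top]$ and $M_v=K_v+\vartheta I$. We have
$$
u\cdot M^{-1}u=(u-Mv)\cdot M^{-1}(u-Mv)+2u\cdot v-v\cdot Mv .
$$
Hence, for every $v$, the posterior law of $B$ is proportional to $W\,\pi_v^{\otimes N}$, where
$$
W=\Big(\frac{\det M_v}{\det M}\Big)^{1/2}e^{-X},\qquad X=\frac N2\,(u-Mv)\cdot M^{-1}(u-Mv).
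$$

### B.2 Choice of the tilt

Let $r=4\sqrt p/(\kappa\Lambda)$. The condition on $\kappa$ reads
$$
p^2r^2\le\Lambda/16.\tag{6}
$$
Let $|v|\le r$. Since $|g|^2\le p$, the density of $\pi_v$ with respect to $\gamma$ lies in $[1/2,2]$. So $\pi_v$ can be sampled by rejection, and $K_v\succeq(\Lambda/2)I$. The derivative of $K_v$ in a unit direction $e$ is the covariance under $\pi_v$ of $gg^\top$ and $(v\cdot g)(e\cdot g)$. Thus $v\mapsto K_v$ is $2p^2r$-Lipschitz in operator norm on this ball.

Let $\zeta=1/(4\sqrt N)\le\Lambda/4$ and $v_0=0$. At step $t$, compute a Monte Carlo estimate $\hat K_t$ with $\|\hat K_t-K_{v_t}\|_{\rm op}\le\zeta$, and set $v_{t+1}=(\hat K_t+\vartheta I)^{-1}u$. We perform $O(\log N)$ steps. By Hoeffding's inequality, polynomially many samples make all the estimates valid with probability at least $1-\varepsilon/3$. We work on this event.

We have $\hat K_t\succeq(\Lambda/4)I$, so $|v_{t+1}|\le r$. The resolvent identity gives
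$$
|v_{t+2}-v_{t+1}|\le(4r/\Lambda)\,\|\hat K_{t+1}-\hat K_t\|_{\rm op}.
$$
Let $e_t=\|\hat K_t-K_{v_{t+1}}\|_{\rm op}$. By the Lipschitz bound and (6),
$$
e_{t+1}\le\zeta+\frac{8p^2r^2}\Lambda(\zeta+e_t)\le\frac{3\zeta}2+\frac{e_t}2 .
$$
Since $e_0\le p\le N$, we reach $e_t\le4\zeta$ within $O(\log N)$ steps. Then $v=v_{t+1}$ satisfies
$$
|u-M_vv|=|(\hat K_t-K_v)v|\le r/\sqrt N.\tag{7}
$$

### B.3 The rejection step

In this subsection, $B$ has law $\pi_v^{\otimes N}$. Let $\mathsf E=\{\|K_B-K_v\|_{\rm op}\le\Lambda/(4p)\}$. Hoeffding's inequality, applied to each entry, gives
$$
\mathbb P(\mathsf E^c)\le2p^2\exp\big(-N\Lambda^2/(32p^4)\big)\le1/4.
$$
On $\mathsf E$, we have $M\succeq(\Lambda/4)I$, and the eigenvalues of $M_v^{-1}M$ lie within $1/(2p)$ of $1$. So $\det M/\det M_v\in[1/2,2]$ and $W\le\sqrt2$ on $\mathsf E$.

By (7) and the independence of the neurons,
$$
N\,\mathbb E|u-Mv|^2\le r^2+\mathbb E_{\pi_v}\big[|g|^2(v\cdot g)^2\big]\le2p^2r^2 .
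$$
With (6), this gives $\mathbb E[X\mathbf 1_{\mathsf E}]\le1/4$. Since $e^{-X}\ge1-X$,
$$
\mathbb E[W\mathbf 1_{\mathsf E}]\ge2^{-1/2}(3/4-1/4)\ge1/3.
$$
We draw $B$ and accept it with probability $W\mathbf 1_{\mathsf E}/\sqrt2$. Each trial succeeds with probability at least $1/5$. An accepted draw follows the posterior law of $B$ conditioned on $\mathsf E$.

For every $B$, we have $W\le(1+p/\vartheta)^{p/2}=(1+\kappa^2/\tau)^{p/2}$. Therefore
$$
P_\tau(\mathsf E^c)\le6p^2(1+\kappa^2/\tau)^{p/2}\exp\big(-N\Lambda^2/(32p^4)\big)\le\varepsilon/3
$$
if $C_1$ is large enough. Stopping every rejection loop after $O(\log(N/\varepsilon))$ trials adds at most $\varepsilon/3$ to the error. Since $p$ and $\log(1/\varepsilon)$ are at most $N$, the running time is polynomial in $N$ and $d$. ∎

## C Proof of Theorem 5

We use the theorem of Feldman et al. (2012), in the gap form that their reduction establishes. *For every $\varepsilon>0$, given a list $(\xi_i,\upsilon_i)_{i\le m}$ in $\{\pm1\}^n\times\{\pm1\}$, it is NP-hard to distinguish the following two cases:*

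- *(Yes) some conjunction of literals labels at least a fraction $1-\varepsilon$ of the list correctly;*
- *(No) no halfspace labels more than a fraction $1/2+\varepsilon$ correctly.*

Weights on the examples are represented by repetitions, at an arbitrarily small cost in $\varepsilon$. We will choose $\varepsilon<1/4$ as a function of $\delta$. By repeating the list, we may assume that $m$ is even, at least $(n+1)^2$, and larger than any given function of $\varepsilon$.

### C.1 The dataset

Let $L=m^6$, and let $s>0$ be rational with $\varepsilon/(4\log m)\le s^2\le\varepsilon/\log m$. There are $p=2m^2$ observations, indexed by $i,k\in\{1,\dots,m\}$ and $\varsigma\in\{\pm1\}$:
$$
x_{i,k,\varsigma}=\big(\varsigma(\xi_i,1),\ \varsigma s\,\mathbf e_i,\ L\,\mathbf e_k\big)\in\mathbb R^{n+1}\times\mathbb R^m\times\mathbb R^m,\qquad y_{i,k,\varsigma}=\varsigma(-1)^k\upsilon_i .
$$
Here $(\mathbf e_i)$ is the canonical basis of $\mathbb R^m$.

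The last block saturates every neuron drawn from the prior. Avoiding this on a constant fraction of the data costs a divergence of order $m\log m$, whichever halfspace the neuron represents. The middle block lets a neuron correct a few labels at a cost of the same order.

We write $b=(\omega,u,z)$ along the three blocks, and $t_i=\omega\cdot(\xi_i,1)+su_i$. Then
$$
b\cdot x_{i,k,\varsigma}=\varsigma t_i+Lz_k .
$$
We have $d\le3m$, and all inputs have the same norm $R\in[L,2L]$, so $R\le p^3$. Moreover $\sum yx=0$: the first two blocks cancel in the sum over $k$, and the last one cancels in the sum over $\varsigma$. By Lemma 9(i), the first condition in (2) holds.

The last two blocks have Gram matrices $A_1=(s^2\varsigma\varsigma'\mathbf 1_{i=i'})$ and $A_2=(L^2\mathbf 1_{k=k'})$. The matrix $A_1\circ A_2\circ A_2+A_1\circ A_1\circ A_2$ is block diagonal. Its $2\times2$ blocks have entries $s^2L^4\varsigma\varsigma'+s^4L^2$, and smallest eigenvalue $2s^4L^2$. As $R\to\infty$, $\beta_3$ tends to the third Hermite coefficient of the sign function, which is nonzero. Lemma 9(ii) gives $K\succeq c\,s^4L^{-4}I$ for an absolute $c>0$. Hence $K\succeq p^{-13}I$ for large $m$.

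Finally, set $\sigma^2=27\varepsilon/(m\log m)$ and choose a rational $\lambda\in[C_0\sigma,2C_0\sigma]$. For large $m$, we have $\lambda\in[1/p,1]$.

### C.2 The No case

By Lemma 3, it suffices to prove the second condition in (2). We have $h(t)=\mathbb E\operatorname{sign}(t-T)$, where $T$ has density $h'/2$. Hence every affine function $\varphi$ satisfies
$$
\Big|\frac1m\sum_i\upsilon_i\,h(\varphi(\xi_i))\Big|\le2\varepsilon .
$$
Write $G=m^{-1}\sum_k(-1)^kG_k$, where
$$
G_k=\frac1{2m}\sum_i\upsilon_i\,\big[h(Lz_k+t_i)-h(Lz_k-t_i)\big].
$$
Let $Y=(|u|-\sqrt m)_+$. Since $h$ is $1$-Lipschitz,
$$
|G_k|\le2\varepsilon+s|u|/\sqrt m\le3\sqrt\varepsilon+sY/\sqrt m .
$$
Let $\mathsf E=\{\max_i|t_i|\le m^3/2\}$, and let $S$ be the number of indices $k$ with $|z_k|<m^{-3}$. On $\mathsf E$, for every other $k$, the two arguments of $h$ have the same sign and absolute value at least $m^3/2$. So $|G_k|\le e^{-m^3}$ for these $k$. Therefore, on $\mathsf E$,
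$$
|G|\le3\sqrt\varepsilon\,\frac Sm+\frac{sY}{\sqrt m}+e^{-m^3}.
$$
Squaring and using $S\le m$, we obtain
$$
\frac{G^2}{\sigma^2}\le S\log m+\frac{Y^2}9+o(1),
$$
where $o(1)$ is deterministic and tends to zero as $m\to\infty$.

Under $\gamma$, the variables $S$ and $Y$ are independent. The first is binomial with success probability at most $m^{-3}$, so $\mathbb E\,m^S\le(1+m^{-2})^m\le e^{1/m}$. Gaussian concentration gives $\gamma(Y>t)\le e^{-t^2/2}$, so $\mathbb Ee^{Y^2/9}\le9/7$.

Each $t_i$ is a centered Gaussian with variance at most $m$. Hence $\gamma(\mathsf E^c)\le2me^{-m^5/8}$. On $\mathsf E^c$ we use $|G|\le1$. Altogether,
$$
\mathbb E_\gamma e^{G^2/\sigma^2}\le\frac97\,e^{o(1)}+2m\exp\Big(\frac{m\log m}{27\varepsilon}-\frac{m^5}8\Big)\le2
$$
for large $m$. This proves (b).

### C.3 The Yes case

Let $H_v(t)=\mathbb Eh(t+\sqrt vZ)$. This function is odd, and
$$
|H_v(t)-h(t)|\le\sqrt v,\qquad|H_v(t)|\le|t|/\sqrt v .
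$$
The second bound holds because $\int h'=2$, so that $0\le H_v'\le2/\sqrt{2\pi v}$.

Fix $(\omega,u)$, with $t_i$ as above. For $e\in\{\pm1\}$, let $\pi_e^{\omega,u}$ be the diagonal Gaussian law with mean $(e\omega,eu,0)$ and the following standard deviations. The coordinates $z_k$ with $(-1)^k=-e$ have standard deviation $1$, and all other coordinates have standard deviation $L^{-2}$. Then
$$
\mathrm{KL}(\pi_e^{\omega,u}\,|\,\gamma)\le\tfrac12(|\omega|^2+|u|^2)+36\,m\log m .\tag{8}
$$
Under this law, $b\cdot x_{i,k,\varsigma}$ has mean $e\varsigma t_i$. Its variance is $v_1=R^2/L^4$ if $(-1)^k=e$, and a fixed number $v_2\ge L^2$ otherwise. Set $\bar h=H_{v_1}-H_{v_2}$. We obtain
$$
\sum_{e=\pm1}\mathbb E_{\pi_e^{\omega,u}}\,h(b\cdot x_{i,k,\varsigma})=\varsigma(-1)^k\,\bar h(t_i),\qquad|\bar h(t)-h(t)|\le\frac{2+|t|}L .\tag{9}
$$

The conjunction is the sign of $\omega_*\cdot(\xi,1)$ for some $\omega_*$ with $|\omega_*|^2\le m$ and $1\le|\omega_*\cdot(\xi,1)|\le2n+1$ on the cube. Indeed, one can take the sum of its literals, minus their number, plus one.

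For a first pair of laws, take $\omega=\log(1/\varepsilon)\,\omega_*$ and $u=0$. Let $r_i=\upsilon_i-\bar h(\omega\cdot(\xi_i,1))$. For large $m$, we have $|\omega|^2\le m\log m$ and $|r_i|\le3$ for all $i$. Moreover $|r_i|\le2\varepsilon$ on the correctly labeled examples. Thus $\sum_ir_i^2\le13\varepsilon m$.

For a second pair, take $\omega=0$. Since $\bar h$ is continuous and odd with $\bar h(1)>1/2$, we can choose $u_i$ with $|su_i|\le1$ and $\bar h(su_i)=r_i/6$. On $[-1,1]$ we have $|h(t)|\ge|t|/2$, so (9) gives $|su_i|\le|r_i|/3+6/L$. For large $m$, it follows that
$$
|u|^2\le4\varepsilon m/s^2\le16\,m\log m.
$$

By (9), the labels are exactly a combination of the mean features of these four laws, with coefficients $(1,1,6,6)$. By (8), Lemma 4 applies with $F=44\,m\log m$ and $A=300\sqrt F$. We have $A\le p$ for large $m$, and $A\lambda\le C\sqrt\varepsilon$ for an absolute constant $C$. Choose $\varepsilon$ with $C\sqrt\varepsilon\le\delta/2$. Under (5), we have $N\ge\kappa A$, and Lemma 4 gives
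$$
J(q)\le\rho\lambda A+\frac{\kappa(\kappa+p)}{2N}\le\delta\rho .
$$
This proves (a). ∎

## D Proof of Theorem 7

The sampling statement follows from Theorem 2 with $\Lambda=c$.

For the hardness statement, take an integer $r\ge1/\varepsilon$, and let $k,\mathsf P$ be given by **A2**. By adding unused arguments to $\mathsf P$, we may assume $k>2r$. The $m=n^r$ tuples are then distinct with probability tending to one. We work on this event.

### D.1 The dataset

From a list $(S_i,\upsilon_i)_{i\le m}$, we build $p=4m$ observations, indexed by $i$ and by $\varsigma_1,\varsigma_2\in\{\pm1\}$. The input is made of $k+2$ one-hot blocks, which encode the $k$ entries of $S_i$ and the two signs. It is divided by $\sqrt{k+2}$, so it has norm one. The label is $\varsigma_1\varsigma_2\upsilon_i$.

Each input coordinate depends on at most one of the two signs. So $\sum yx=0$, and the first condition in (2) holds by Lemma 9(i).

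The Gram matrix is $(k+2)^{-1}\sum_lA_l$, where $A_l$ indicates equality in block $l$. These matrices satisfy $A_l\circ A_l=A_l$ and $A_1\circ\dots\circ A_{k+2}=I$. Since $h$ is not a polynomial, $\beta_j\ne0$ for some $j\ge k+2$. Lemma 9(ii) gives $K\succeq cI$ with $c=\beta_j^2(k+2)^{-j}$.

### D.2 Random labels

For fixed $b$, we have $G(b)=m^{-1}\sum_i\upsilon_ic_i(b)$ with $|c_i(b)|\le1$. Hoeffding's lemma gives $\mathbb E_\upsilon e^{tG}\le e^{t^2/(2m)}$ for all $t$. Averaging over $t=Z\sqrt{m/2}$ gives $\mathbb E_\upsilon e^{mG^2/4}\le\sqrt2$.

By Fubini's theorem and Markov's inequality, $\mathbb E_\gamma e^{mG^2/4}\le2^8$ with probability at least $0.99$ over the labels. Jensen's inequality then gives (2) with $\sigma^2=32/m$. Fix an integer $C\ge\sqrt{128}\,C_0$ and set $\lambda=C/\sqrt p$, so that $\tau=\kappa\lambda$. Lemma 3 with $\rho=1$ gives $\inf_{\mathscr F}J\ge1/2$.

### D.3 Pseudorandom labels

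The label is now a fixed function of a vector $\chi\in\{0,1\}^{k+2}$, where $\chi_l$ is determined by the active position in block $l$. The function $H_1(t)=\mathbb Eh(t+Z)$ is continuous and is not a polynomial. By the theorem of Leshno et al. (1993), the functions $\chi\mapsto H_1(\alpha\cdot\chi+\alpha_0)$ span a dense subspace of the continuous functions on any compact set. They therefore span all functions on $\{0,1\}^{k+2}$. So the label is a finite combination of them, with parameters that do not depend on $n$ or $z$.

Each $\alpha\cdot\chi+\alpha_0$ equals $\mu\cdot x$ for a vector $\mu$ whose entries are bounded independently of $n$. Since $|x|=1$, we have $H_1(\mu\cdot x)=\mathbb E_{\mathcal N(\mu,I)}h(b\cdot x)$. Also, $\mathrm{KL}(\mathcal N(\mu,I)|\gamma)=O(n)$. Lemma 4 applies with $A=O(\sqrt n)$ and gives
$$
\inf_{\mathscr F}J=O\big(\sqrt{n/p}\big)=O\big(p^{-1/2+\varepsilon/2}\big).
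$$

### D.4 End of the proof

In both cases, Proposition 1 gives $0\le J(P_\tau)=O(p^{-3/2})$. By (1), the quantity $(\tau/N)\inf_{\mathscr F}\mathrm{KL}(q|P_\tau)$ is $O(p^{-1/2+\varepsilon/2})$ for pseudorandom labels. For random labels, it is at least $1/2-o(1)$ with probability at least $0.99$. A randomized approximation within a factor $p^{1/2-\varepsilon}$, amplified by taking a median, would therefore distinguish the two lists with advantage above $1/3$ for all large $n$. This contradicts **A2**. ∎
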